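\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\cp}{\overset{p}{\rightarrow}}
\newcommand{\cd}{\overset{d}{\rightarrow}}

\begin{document}

\title{\bf Variance estimation in Lipschitz estimating equations: a counterexample and a plug-in principle without entropy conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed-form variance estimators, including the one for pseudo-expected estimating equations, average a derivative at an estimate computed from the same data. We ask whether this is valid under the Lipschitz conditions that give asymptotic normality. It is not. We construct a correctly specified likelihood model in which the bootstrap works, while the sandwich estimator understates the variance by an arbitrarily large factor at every parameter value. We then show that a density condition on the estimating function rules this out. Consider an exact, root-$n$ consistent solution of a fixed number of estimating equations that satisfy this condition, first-order regularity, and an increment condition weaker than Lipschitz continuity. Laws of large numbers in mean at nonrandom parameter values then also hold at the solution, with no continuity, envelope or entropy condition on the functions averaged. In particular, the sandwich estimator is consistent. The solution is asymptotically normal in total variation. It can also be inserted, without Le Cam's discretization, into statistics that are stable in the data, have a suitable joint limit at nonrandom parameter values, and are merely measurable in the parameter. We apply this to matching on an estimated score with bounded outcomes.
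\end{abstract}

\noindent{\it Keywords:} Discretization; Imputation; Observed information; Sandwich estimator; Two-stage estimation.

\section{Introduction}

Analyses of incomplete data often proceed in two stages. A model for the incomplete variable is fitted first and is then used to complete the estimating equations of interest. The pseudo-expected estimating equations (PEEE) approach of \citet{Wang08} and the imputation estimators of \citet{Robins00} are of this kind. Bootstrapping both stages is costly, so one would like to use a sandwich formula instead \citep{Huber67}.

\citet{Bakoyannis22} derived such a formula for PEEE. They stressed that their theory requires only Lipschitz continuity of the estimating function, which is the standard condition for asymptotic normality \citep[Theorem 5.21]{vdV98}. Their variance estimator, however, contains the empirical derivative evaluated at the estimate. They deduce its convergence from a continuous mapping theorem, although the derivative of a Lipschitz function need not be continuous anywhere. The question this raises concerns estimating equations in general: do the conditions for asymptotic normality also justify the reported standard error?

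There are two standard ways to justify evaluating a statistic at an estimate from the same sample. The first controls the statistic uniformly in the parameter. It uses almost sure continuity and an envelope \citep[Lemma 4.3]{Newey94}, or a Glivenko--Cantelli, Donsker or similar condition (\citealp{Randles82}; \citealp[Lemma 19.24]{vdV98}). Uniform laws can fail for derivatives of Lipschitz functions \citep{Tian25}, although this alone does not say what happens at the estimate. They also fail in ordinary problems such as $L^a$ regression with $1<a<2$.

The second way changes the procedure. One can split the sample, replace derivatives by finite differences \citep{Hong15}, or round the estimate to a grid of mesh proportional to $n^{-1/2}$ \citep{LeCam60,Bickel82,Andreou12}. For example, the limit theorem of \citet{Abadie16} for propensity score matching concerns a rounded estimate, and \citet{Yang20} follow their approach for predictive mean matching. The discontinuous dependence of donors on the fitted coefficients is also the obstacle met by \citet{Yu26}, who propose an approximate variance formula.

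This paper answers the question in both directions. Lipschitz conditions do not suffice, so the variance assertion in Theorem 2 of \citet{Bakoyannis22} is false in the stated generality (Theorem 1). The smooth models in their numerical work are not affected. If the estimating function also satisfies a density condition, then an exact root-$n$ consistent solution contains enough randomness of its own to take the place of rounding or splitting. Under the regularity conditions described in Section 3, this gives consistency of the sandwich estimator (Theorem 2), normality in total variation (Theorem 3), and a two-stage limit theorem for stable statistics that needs no continuity in the parameter (Theorem 4). Theorem 5 is a finite-sample bound for uniformly Lipschitz functions, in which the dimension may grow.

Our main tool is an inequality of Kac--Rice type. Its starting point is the argument behind Bulinskaya's lemma \citep{Azais09}. Related formulas for the densities of $M$-estimators are due to \citet{Skovgaard90} and \citet{Almudevar00}. Transferring bounds from a fixed to a data-dependent parameter by domination is the idea of max-information \citep{Dwork15}, and \citet{Chen22} use stability in place of sample splitting. What we add is that a deterministic root has such a domination property, jointly with almost all of the sample, without continuous derivatives.

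\section{Methods}

\subsection{Notation and Data}

Let $D_1,\ldots,D_n$ be independent records with law $P$, and write $D$ for the whole sample. Put $Pf=Ef(D_1)$ and $\Pn f=n^{-1}\sum_if(D_i)$. For a jointly measurable function $g_\beta(x)\in\R^d$ with $\beta\in\R^d$, let
\[
S_n(\beta)=\sum_{i=1}^ng_\beta(D_i).
\]
A \emph{root} is a solution of $S_n(\beta)=0$. The target $\beta_0$ solves $Pg_{\beta_0}=0$, and $\hat\beta_n$ is its estimator. We use the local coordinates
\[
\beta_h=\beta_0+h/\sqrt n,\qquad \hat h_n=\sqrt n(\hat\beta_n-\beta_0).
\]
Let $J$ be the derivative of $Pg_\beta$ at $\beta_0$, and let $\Sigma=Pg_{\beta_0}g_{\beta_0}^T$ and $\Omega=J^{-1}\Sigma J^{-T}$. With $\dot g_\beta=\partial g_\beta/\partial\beta$, the sandwich estimator is
\begin{equation}
\hat\Omega_n=\hat J_n^{-1}\hat\Sigma_n\hat J_n^{-T},\qquad
\hat J_n=\Pn\dot g_{\hat\beta_n},\qquad
\hat\Sigma_n=\Pn g_{\hat\beta_n}g_{\hat\beta_n}^T. \label{sand}
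\end{equation}

\subsection{The PEEE Estimator}

Suppose that $X=(X^o,X^m)$, that $X^m$ is observed only when $R=1$, and that $W$ consists of $X^o$ and any auxiliary variables. Let $u_\gamma$ be the estimating function of a working model for $X^m$ given $W$, and $\psi_\theta$ that of the main analysis. The PEEE estimator is a root for $\beta=(\gamma,\theta)$ and
\[
g_\beta=\begin{pmatrix}Ru_\gamma(W,X^m)\\ R\psi_\theta(X)+(1-R)E\{\psi_\theta(X)\mid W;\gamma\}\end{pmatrix}.
\]
Here $\hat J_n$ is block triangular. Inverting it shows that the $\theta$ block of \eqref{sand} is the estimator of \citet{Bakoyannis22}, with first-stage influence functions computed from the empirical derivative. None of our conditions requires correct specification or congeniality. Under misspecification, $\beta_0$ is the pseudo-true value.

\subsection{A Remark on Computation}

Theorems 2--5 concern exact roots and assume a density condition. If either is in doubt, one can keep the point estimate and evaluate \eqref{sand} at $\hat\beta_n+\xi/\sqrt n$, where $\xi$ is an independent standard normal vector. This is a randomized form of Le Cam's device and requires no refitting. Appendix A.3 shows that it is consistent under C1 and C2, for any root-$n$ consistent $\hat\beta_n$.

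\section{Asymptotic Properties and Variance Estimation}

We begin with the negative result.

\begin{theorem}
For every $b>1$ there is a family of positive densities $p_\theta$ on $[0,1)$, $\theta\in(-1,1)$, whose score $\psi_\theta$ and Fisher information $\mathcal I(\theta)\in(0,1]$ have the following properties.
\begin{itemize}
\item[(a)] The score is bounded, strictly decreasing in $\theta$, and Lipschitz in $\theta$ uniformly in $x$. For each $\theta_0$, the map $\theta\mapsto E_{\theta_0}\psi_\theta$ is continuously differentiable, with derivative $-\mathcal I(\theta_0)$ at $\theta_0$.
\item[(b)] For every $n$ and every sample $x_1,\ldots,x_n$ whose likelihood equation has a root $\hat\theta_n$, each $\psi_\theta(x_i)$ is differentiable at $\hat\theta_n$, with derivative at most $-b$.
\end{itemize}
At every $\theta_0$ we have $\sqrt n(\hat\theta_n-\theta_0)\cd N(0,\Omega)$ with $\Omega=1/\mathcal I(\theta_0)$, while $\hat\Omega_n$ converges in probability to a limit no larger than $\Omega/b^2$.
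\end{theorem}

The construction is in Appendix A.1. The limiting coverage of the Wald interval can thus be made arbitrarily small on the entire parameter space. The observed information is inconsistent as well. The bootstrap distribution remains consistent, by the standard result for $Z$-estimators \citep[Section 10.3]{Kosorok08}.

To place the example in the PEEE setting, let $X^o$ have density $p_{\theta_1}$. Let $X^m$ be an independent Bernoulli variable that is missing completely at random, and estimate its mean $\gamma$ from the complete cases. Use the estimating function $(\psi_{\theta_1}(X^o),X^m-\theta_2)$. All assumptions of Theorem 2 of \citet{Bakoyannis22} hold, and the first diagonal entry of their variance estimator is the inconsistent $\hat\Omega_n$ above.

The positive results use four conditions, stated in Appendix A. Condition C1 is first-order regularity at $\beta_0$. Condition C2 limits the increments of $g_\beta$, and holds whenever $g_\beta$ is Lipschitz with an integrable constant. Condition C3 requires a sum of finitely many copies of $g_\beta(D_1)$ to have a uniformly bounded density on a fixed event of positive probability. Condition C4 says that $\hat\beta_n$ is a root-$n$ consistent root. The dimension $d$ is fixed in Theorems 2--4.

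\begin{theorem}
Assume C1--C4.
\begin{itemize}
\item[(a)] Let $f_{n,\beta}(x)$ be jointly measurable and $P$-integrable for each $\beta$. If $E|(\Pn-P)f_{n,\beta_h}|\to0$ for almost every $h\in\R^d$, then $(\Pn-P)f_{n,\hat\beta_n}\cp0$.
\item[(b)] With probability tending to one, every $g_\beta(D_i)$ is differentiable at $\hat\beta_n$. Moreover, $\hat J_n\cp J$ and $\hat\Omega_n\cp\Omega$.
\end{itemize}
\end{theorem}

The proof is in Appendices A.2 and A.3. By part (a), $(\Pn-P)f_{\hat\beta_n}\cp0$ for every uniformly integrable measurable family $f_\beta$. Taking $f_{n,\beta}=\sqrt n(f_\beta-f_{\beta_0})$ gives
\[
\sqrt n(\Pn-P)(f_{\hat\beta_n}-f_{\beta_0})\cp0
\]
whenever $P(f_\beta-f_{\beta_0})^2\to0$ as $\beta\to\beta_0$. These are the two conclusions for which Glivenko--Cantelli and Donsker conditions are usually imposed.

The next result shows that any positive fraction of the records acts on the estimate as independent Gaussian noise.

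\begin{theorem}
Assume C1--C4. Let $F\subset\{1,\ldots,n\}$ be nonrandom, with $|F|/n\to\delta\in(0,1]$. Let $\xi\sim N(0,\Omega)$ be independent of the data, and put
\[
\tilde h_n=-J^{-1}n^{-1/2}\sum_{i\notin F}g_{\beta_0}(D_i)+\sqrt\delta\,\xi .
\]
Then the total variation distance between the laws of $(\hat h_n,(D_i)_{i\notin F})$ and $(\tilde h_n,(D_i)_{i\notin F})$ tends to zero. In particular, $\hat h_n$ converges to $N(0,\Omega)$ in total variation, and $\hat h_n=-J^{-1}n^{-1/2}S_n(\beta_0)+o_p(1)$. For each $K$, the probability that two distinct roots lie within $K/\sqrt n$ of $\beta_0$ tends to zero.
\end{theorem}

The proof is in Appendix A.4. Now let $T_n(\beta)=T_n(\beta;D)$ be a jointly measurable real statistic of the whole sample. Some restriction is needed, because $1\{S_n(\beta)=0\}$ behaves differently at a root and at a fixed point. The following restriction involves only the dependence on the data. Call $T_n$ \emph{stable} if, for each $K$, these two properties hold uniformly in $\|h\|<K$.
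\begin{itemize}
\item[S1.] For some fixed $q>d$ with $q\ge2$, replacing record $i$ by an independent copy changes $T_n(\beta_h)$ by $O(n^{-1/2})$ in $L^q$, uniformly in $i$.
\item[S2.] For each fixed $a$, $\Pr\{\omega_I(\beta_h)>(\log n)^{-2}\}=o(n^{-d/2})$ uniformly over index sets with $|I|\le a$. Here $\omega_I(\beta)$ is a measurable function of $\beta$ and the records outside $I$ that bounds the oscillation of $T_n(\beta)$ as the records in $I$ range over all values.
\end{itemize}

\begin{theorem}
Assume C1--C4 and let $T_n$ be stable. Suppose that there are a random pair $(T,H)$ and a constant vector $\lambda$ such that, for every fixed $h$,
\begin{equation}
(T_n(\beta_h),\hat h_n)\cd(T+\lambda^Th,\,H). \label{fixed}
\end{equation}
Then $(T_n(\hat\beta_n),\hat h_n)\cd(T+\lambda^TH,\,H)$.
\end{theorem}

The proof is in Appendix A.5. The conclusion is the usual correction for an estimated first stage. Hypothesis \eqref{fixed} concerns one value of $h$ at a time, so $T_n(\beta)$ need not be stochastically equicontinuous.

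Our last theorem requires neither identification nor consistency.

\begin{theorem}
Let $\Theta\subset\R^d$ be an open ball of radius $r_0$, on which $g_\beta(x)$ is $L$-Lipschitz in $\beta$ for every $x$. Suppose that for some $k<n$ and every $\beta\in\Theta$, the sum $\sum_{i\le k}g_\beta(D_i)$ has a density bounded by $b_1^d$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$, at every root $\beta\in\Theta$ the derivatives below exist and
\[
\Big\|\Pn\dot g_\beta-\frac{\partial}{\partial\beta}Pg_\beta\Big\|_{\rm op}
\le L\sqrt{\frac{8\{d\log(1+162\,nLb_1r_0)+\log(2/\alpha)\}}{n-k}}+\frac{2kL}{n}.
\]
\end{theorem}

The proof is in Appendix A.6. For bounded $L$, $b_1$ and $r_0$ and fixed $\alpha$, the bound vanishes if $d\log n+k=o(n)$. \citet{Mei18} obtain a rate of this form for Hessians, uniformly in the parameter, when the Hessian is itself Lipschitz. At roots, the density condition replaces that extra derivative.

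\section{Examples}

\subsection{Checking the Conditions}

\emph{Increments.} A Lipschitz function with an integrable constant satisfies C2 with $M=0$, by Rademacher's theorem. C2 also holds if $g_\beta(x)$ is continuous and weakly differentiable in $\beta$ and $\sup_\beta P\|\dot g_\beta\|^s<\infty$ for some $s>d$. Note that the supremum is outside the expectation. By Morrey's inequality, one can take $M$ to be the identity times a constant times the $L^s$ average of $\|\dot g\|$ over the $\varepsilon$-ball. Such functions are differentiable almost everywhere.

\emph{Density.} Suppose that, on a set of positive probability, the variables entering $g$ have coordinates $w$ in an open set $O$, with a bounded positive density. There may be one such set for each of finitely many values of the discrete variables. Suppose that $\partial g_\beta/\partial w$ is continuous near each $(\beta_0,w)$, and that its columns at $\beta_0$ span $\R^d$ as $w$ varies. Then C3 holds with $k=d$.

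To see this, choose $d$ points and one coordinate at each so that the corresponding columns are independent. Let $\mathcal E$ be a product of small boxes around the points. On $\mathcal E$, with the other coordinates fixed, the map from the $d$ chosen coordinates to $\sum_{i\le d}g_\beta(w_i)$ has a Jacobian close to a fixed invertible matrix, uniformly for $\beta$ near $\beta_0$. It is therefore injective, and a change of variables bounds the density.

For example, consider a logistic regression of $R$ on $(1,w)$ with nonzero slope and success probability $\pi(w)$, where $w$ has a bounded density that is positive on an open set. No nontrivial linear combination of the entries of $\{1-\pi(w)\}(1,w)$ is constant on an open set. Hence the columns span, and the score satisfies C3.

\subsection{Regression with an Unbounded Derivative}

Let $g_\beta=Z\zeta(Y-\beta^TZ)$, where $\|Z\|\le c$ and $Y$ has a bounded conditional density given $Z$. Suppose that $\zeta=\zeta_1+\zeta_2$, with $\zeta_1$ Lipschitz and $\zeta_2$ absolutely continuous with $\zeta_2'\in L^1(\R)$. Then C2 holds with the single column
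\[
M_{\beta,\varepsilon}=Z\,\varepsilon^{-1}\int_{-c\varepsilon}^{c\varepsilon}|\zeta_2'(Y-\beta^TZ+s)|\,ds .
\]
Uniform integrability follows by splitting $|\zeta_2'|$ into a bounded part and a part with small integral.

This covers $L^a$ regression for every $1<a<2$, where $\zeta(e)=\mathrm{sign}(e)|e|^{a-1}$. In that case C4 follows from C1 by convexity \citep{Hjort93}. The sandwich estimator is therefore consistent under C1 and C3, even though $\Pn\dot g_\beta$ is unbounded near every $\beta$ that fits an observation exactly.

\subsection{Matching on an Estimated Score}

Let $Y$ be observed when $R=1$, and let $v_\beta(W)$ be a real, jointly measurable score. Replace each missing $Y$ by the average over the $m$ complete records nearest in score. Ties are broken by record number, and zero is imputed if there are fewer than $m$ complete records. Let $\hat\mu_n(\beta)$ be the mean of the completed variable. Depending on the score, this is predictive mean matching or propensity score matching.

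\begin{corollary}
Suppose that $m$ is fixed, $Y$ is bounded, $\Pr(R=1\mid W)\ge\pi_0>0$, and $v_\beta(W)$ has a continuous distribution for each $\beta$ near $\beta_0$. Then $T_n(\beta)=\sqrt n\{\hat\mu_n(\beta)-\mu\}$ is stable, for any constant $\mu$. Hence, under C1--C4 and \eqref{fixed},
\[
\sqrt n\{\hat\mu_n(\hat\beta_n)-\mu\}\cd T+\lambda^TH .
\]
\end{corollary}

The proof is in Appendix A.7. The matching estimator of an average treatment effect is a difference of two such means, so it is stable too. Under their assumptions, \citet{Abadie16} obtain \eqref{fixed} for it by Le Cam's third lemma. There $(T,H)$ is centered normal, with $\mathrm{Var}(T)=\sigma^2$, $\mathrm{Var}(H)=\mathcal I^{-1}$, $\mathrm{Cov}(H,T)=\mathcal I^{-1}c$ and $\lambda=-c$, where $\mathcal I$ is the information of the propensity model and $c$ is an explicit vector. They deduce the limit $N(0,\sigma^2-c^T\mathcal I^{-1}c)$ for a discretized estimate, as the grid is refined. Suppose in addition that outcomes and covariates are bounded and that the propensity model is logistic as in Section 4.1. Theorem 4 then gives the same limit for the maximum likelihood estimate itself.

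\section{Discussion}

Lipschitz conditions justify the normal approximation but not the closed-form standard error. In our counterexample, the fine digits of the estimate identify the sample, and the derivative is atypical at those records. The density condition prevents this. It is checked once, on the estimating function, and then serves for every average and every stable statistic covered by Theorems 2 and 4.

The results have limits. C3 cannot be omitted, but it is not necessary in each individual problem, since smooth estimating functions do not need it for variance estimation. C2 excludes estimating functions with jumps, such as that of quantile regression. S2 restricts the worst-case influence of a few records, which is why Corollary 1 assumes bounded outcomes. Finally, under misspecification a valid standard error refers to the pseudo-true value and does not remove bias. Extensions to discontinuous or infinite-dimensional first stages remain to be studied.

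\section*{Appendix A: Proofs}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

Let $\N$ be an open ball centered at $\beta_0$, with $g_\beta$ defined on a slightly larger ball. The conditions are as follows.
\begin{itemize}
\item[C1.] $Pg_{\beta_0}=0$, $P\|g_{\beta_0}\|^2<\infty$, and $P\|g_\beta-g_{\beta_0}\|^2\to0$ as $\beta\to\beta_0$. The map $\beta\mapsto Pg_\beta$ is continuously differentiable on $\N$, and $J$ is nonsingular.
\item[C2.] There are an integrable function $L\ge0$ and jointly measurable $d\times p$ matrices $M_{\beta,\varepsilon}(x)$, for $\beta\in\N$ and $0<\varepsilon<\varepsilon_0$, such that
\[
g_t(x)-g_\beta(x)\in\varepsilon L(x)[-1,1]^d+\varepsilon M_{\beta,\varepsilon}(x)[-1,1]^p
\quad\text{whenever }\|t-\beta\|<\varepsilon .
\]
The entries of $M_{\beta,\varepsilon}$ are uniformly integrable, and its minors are bounded in $L^1(P)$, over all $(\beta,\varepsilon)$. Outside a $\Leb\otimes P$-null set of pairs $(\beta,x)$, the function $g_\beta(x)$ is differentiable in $\beta$, with jointly measurable derivative.
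\item[C3.] There are an integer $k$, a set $\mathcal E$ with $\rho=P^k(\mathcal E)>0$, and a constant $b_0$ such that, for all $\beta\in\N$ and Borel sets $A\subset\R^d$,
\[
\Pr\Big\{(D_1,\ldots,D_k)\in\mathcal E,\ \sum_{i\le k}g_\beta(D_i)\in A\Big\}\le b_0\Leb(A).
\]
\item[C4.] $\Pr\{S_n(\hat\beta_n)=0\}\to1$ and $\hat h_n=O_p(1)$.
\end{itemize}
C3 implies that $\Sigma$ is nonsingular. Under C1 and a Lipschitz condition with square-integrable constant, every consistent root satisfies C4 \citep[Theorem 5.21]{vdV98}.

Below, $C$ and $c$ are positive constants that may change from line to line. The volume of the unit ball is $v_d$, and $\phi_\Gamma$ is the $N(0,\Gamma)$ density. Probabilities of events concerning all roots are outer probabilities, and $\varepsilon\to0$ along a fixed sequence.

\subsection{Proof of Theorem 1}

\emph{A class of models.} For $\theta\in(-2,2)$, a bounded function $a(x)$, and a function $v(\theta,x)\in[0,1]$, define
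\[
\ell(\theta,x)=\theta a(x)-b\int_{-2}^\theta(\theta-t)v(t,x)\,dt,\qquad
\kappa(\theta)=\log\int_0^1e^{\ell(\theta,x)}dx,
\]
and $p_\theta=e^{\ell-\kappa}$. With primes denoting derivatives in $\theta$,
\[
\psi_\theta=\ell'-\kappa',\qquad \ell'=a-b\int_{-2}^\theta v\,dt,\qquad \kappa'=E_\theta\ell'.
\]
If $v$ is continuous in $\theta$, then
\begin{equation}
\kappa''=\mathcal I(\theta)-bE_\theta v,\qquad \mathcal I(\theta)=\mathrm{Var}_\theta(\ell'),\qquad \psi_\theta'=-bv-\kappa''. \label{kappa}
\end{equation}
The choice $a(x)=x$, $v=0$ gives an exponential family whose variance is at most $1/4$ and is bounded away from zero. Call $(a,v)$ \emph{admissible} if each of
\[
\sup_x|a(x)-x|,\qquad\sup_x\int v\,d\theta,\qquad\sup_\theta\int v\,dx
\]
is at most $\epsilon_*$. There are absolute constants $c_0,C_0>0$ such that, for $\epsilon_*$ small enough in terms of $b$, admissibility implies $\kappa''\ge c_0$, $\mathcal I\le1$, $|\ell'|\le2$ and $p_\theta\le C_0$. We also require $3bC_0\epsilon_*<c_0/2$. The score depends continuously, in the supremum norm, on $(a,v)$ with the norm $\|a\|_\infty+\sup_x\int|v|\,d\theta$.

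We build $(a,v)$ in stages $n=1,2,\ldots$, each with finitely many steps. Start from $v=0$ and a dyadic step function $a$ within $\epsilon_*/2$ of the identity. After every step, $a$ and $v$ are dyadic step functions of $x$, and $v$ is continuous in $\theta$. The function $v$ never decreases from one step to the next.

\emph{Stage $n$: separating the roots.} Refine the current partition to $N$ equal dyadic cells, with $N$ large and $n/N\le2^{-n}\epsilon_*$. The \emph{type} $\mu$ of a sample of size $n$ is its vector of cell proportions. Its average score is $s_\mu(\theta)=\sum_j\mu_j\ell_j'(\theta)-\kappa'(\theta)$, where $j$ indexes cells. This function has derivative at most $-c_0$, and so has at most one root.

Regard $a$ as a point of $\R^N$, and let $p_j$ be the probability of cell $j$ under $p_\theta$. The gradient of $s_\mu$ in $a$ is $\mu-w$, where $w_j=p_j\{1+\theta(\ell_j'-\kappa')\}$. We have $\sum_jw_j=1$ and $|w_j|\le C/N$. For $N$ large and types $\mu\ne\nu$, some cell used by neither type therefore has $w_j\ne0$. It follows that $\mu-w$ and $\nu-w$ are linearly independent.

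Near the current $a$, the set $\{(a,\theta):s_\mu=s_\nu=0\}$ is thus a $C^1$ manifold of dimension $N-1$, or is empty. Its projection onto $\R^N$ is null. After an arbitrarily small change of $a$, no two types share a root in $(-2,2)$. Surround the roots by disjoint open intervals $O_\mu\subset(-2,2)$. For each type without a root, record the strict inequality $\min_{[-1,1]}|s_\mu|>0$.

\emph{Stage $n$: changing the slopes.} Treat the types that have a root one at a time. Let $\theta_\mu\in O_\mu$ be the current root. Choose a continuous function of $\theta$ with values in $[0,1]$ that equals one for $|\theta-\theta_\mu|\le\eta$ and zero for $|\theta-\theta_\mu|\ge\eta+\eta^2$. On the at most $n$ cells used by $\mu$, replace $v$ by its maximum with this function.

At $\theta_\mu-\eta$, the functions $\ell$ and $\ell'$ change by $O(\eta^2)$. At $\theta_\mu+\eta$, the function $\ell$ changes by $O(\eta^2)$, while $\ell'$ decreases by at most $3b\eta$ on a set of length at most $n/N$ and is unchanged elsewhere. For small $\eta$ the new score therefore satisfies
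\begin{equation}
\begin{aligned}
s_\mu(\theta_\mu-\eta)&\ge c_0\eta-O(\eta^2)>0,\\
s_\mu(\theta_\mu+\eta)&\le-c_0\eta+3bC_0\eta\,n/N+O(\eta^2)<0.
\end{aligned}\label{cert}
\end{equation}
Record these two sign conditions. Take $\eta$ so small that the change of $v$ is supported in $O_\mu$ and that each untreated root stays in its own interval. The intervals are disjoint, so stage $n$ changes $v$ by at most $n/N$ in the norm $\sup_\theta\int|v|\,dx$.

\emph{The limit.} Each step can be made arbitrarily small in the norm $\|a\|_\infty+\sup_x\int|v|\,d\theta$. Choose these sizes to sum to less than $\epsilon_*/2$. Also require that the $j$th step after an inequality is recorded change the score by at most $2^{-j-1}$ times its margin. Each step then faces finitely many requirements. The limit $(a,v)$ is admissible, and each recorded inequality holds in the limit for every sample of the type concerned.

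Since $v$ converges in the norm $\sup_\theta\int|v|\,dx$, the functions $\kappa''$ in \eqref{kappa} converge uniformly. So do the functions $\theta\mapsto E_{\theta_0}v(\theta,\cdot)$. Hence the limiting $\kappa$ is twice continuously differentiable, with $\kappa''\ge c_0$. Also, $E_{\theta_0}\psi_\theta$ has the continuous derivative $-bE_{\theta_0}v(\theta,\cdot)-\kappa''(\theta)$, which equals $-\mathcal I(\theta_0)$ at $\theta_0$. This proves (a).

If a sample has a root $\hat\theta_n\in(-1,1)$, then its type had a root at stage $n$. By \eqref{cert}, $\hat\theta_n$ lies in an open interval on which $v(\cdot,x_i)=1$ for all $i$. Thus $\psi'_{\hat\theta_n}(x_i)=-b-\kappa''(\hat\theta_n)$, which proves (b).

Monotonicity shows that a root exists with probability tending to one and is consistent. Asymptotic normality follows from (a) and \citet[Theorem 5.21]{vdV98}. Finally,
\[
\hat\Omega_n\cp\frac{\mathcal I(\theta_0)}{\{b+\kappa''(\theta_0)\}^2}\le\frac{\Omega}{b^2}. \tag*{$\square$}
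\]

\subsection{An Inequality for Roots}

Fix $K$, and let $\N_n=\{\beta_h:\|h\|<K\}$, with $n$ so large that $\N_n\subset\N$. Let $V$ be an auxiliary random element independent of $D$. For a measurable set $B$ of triples $(\beta,D,V)$ with $\beta\in\N_n$, put
\[
\nu(B)=\int\Pr\{(\beta,D,V)\in B\}\,d\beta .
\]
Say that $B$ is \emph{free of} $F$ if membership does not depend on the records indexed by $F$. Say that $B$ is \emph{hit} if $(\beta,D,V)\in B$ for some root $\beta$ and, in addition, $\Pn L\le PL+1$. The last event has probability tending to one.

\begin{lemma}
Assume C2 and C3, and let $|F|=r\ge1$.
\begin{itemize}
\item[(a)] Suppose that for each index set $I$ with $|I|\le d$, the set $B$ is contained in a set $B_I$ free of $F\cup I$. Then
\[
\Pr(B\text{ is hit})\le Ce^{-r/C}+Cn^dr^{-d/2}\max_I\nu(B_I),
\]
where $C$ does not depend on $n$, $r$ or $K$.
\item[(b)] If $B_n$ is free of $F$, $\liminf r/n>0$ and $n^{d/2}\nu(B_n)\to0$, then $\Pr(B_n\text{ is hit})\to0$.
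\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: open sections.} A set free of given records can be covered by countably many measurable rectangles free of those records, with arbitrarily small excess measure. Enlarge their $\beta$-sides to open subsets of $\N_n$. We may thus assume that $B_n$ and each $B_I$ have open sections in $\beta$. In (a), replace $B$ by $\bigcap_IB_I$. In both parts the set, now called $B$, is free of $F$ and has open sections.

\emph{Step 2: densities.} A sum of $l\ge2$ independent vectors with common density $f$ has a density bounded by $(e/l)^{d/2}\|f\|_\infty$ \citep{Bobkov14}. Indeed, with $l'=l/(l-1)$, the sharp Hausdorff--Young inequality \citep{Beckner75} gives
\[
\|f^{*l}\|_\infty\le\|\hat f\|_l^l\le\{(l')^{l-1}/l\}^{d/2}\|f\|_{l'}^l\le(e/l)^{d/2}\|f\|_\infty .
\]
We may assume that $r$ is large, since otherwise (a) is trivial. Choose disjoint blocks $F_1,\ldots,F_{d+1}\subset F$, each consisting of $s=\lfloor r/\{k(d+1)\}\rfloor$ groups of $k$ records. Call a block \emph{good} if at least $\rho s/2$ of its groups lie in $\mathcal E$. By Hoeffding's inequality, all blocks are good except with probability $Ce^{-r/C}$. Given which groups lie in $\mathcal E$, the groups are independent, and the sums over those in $\mathcal E$ have densities bounded by $b_0/\rho$. Hence
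\begin{equation}
\Pr\Big\{F_j\text{ is good},\ \sum_{i\in F_j}g_\beta(D_i)\in A\Big\}\le Cr^{-d/2}\Leb(A). \label{dens}
\end{equation}

\emph{Step 3: removing one block.} Let $M_i$ be $M_{\beta,\varepsilon}(D_i)$ with the $d$ columns of $(PL+1)$ times the identity appended. Suppose that $\Pn L\le PL+1$ and that a root lies within $\varepsilon$ of $\beta$. By C2,
\[
-S_n(\beta)=\sum_iy_i\qquad\text{with }y_i\in\varepsilon M_i[-1,1]^{p+d}.
\]
The $d+1$ vectors $z_j=\sum_{i\in F_j}y_i$ are linearly dependent. Write $\sum_j\alpha_jz_j=0$, with all $|\alpha_j|\le1$ and one $\alpha_j$ equal to $1$. Subtracting this relation removes one block and multiplies the others by numbers in $[0,2]$. Thus, for some $j$,
\[
-S_n(\beta)\in Q_j:=2\varepsilon\sum_{i\notin F_j}M_i[-1,1]^{p+d}.
\]
The set $Q_j$ does not depend on the records in $F_j$. The volume formula for a sum of segments \citep{Shephard74} gives
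\[
\Leb(Q_j)\le(4\varepsilon)^d\sum_\sigma|\det M_\sigma|,
\]
where $M_\sigma$ runs over all choices of $d$ columns from $(M_1,\ldots,M_n)$.

\emph{Step 4: integration.} Suppose that $B$ is hit and all blocks are good. For small $\varepsilon$, the $\varepsilon$-ball around the root lies in the section of $B$. Therefore
\[
1\le\liminf_{\varepsilon\to0}\frac1{v_d\varepsilon^d}\sum_j\int1_B\,1\{F_j\text{ is good},\,-S_n(\beta)\in Q_j\}\,d\beta .
\]
Apply Fatou's lemma. In term $j$, condition on $V$ and the records outside $F_j$. This fixes $1_B$ and $Q_j$, so \eqref{dens} yields
\begin{equation}
\Pr(B\text{ is hit})\le Ce^{-r/C}+Cr^{-d/2}\liminf_{\varepsilon\to0}\sum_\sigma\int E(1_B|\det M_\sigma|)\,d\beta. \label{main}
\end{equation}

There are $O(n^d)$ choices of $\sigma$, and each involves a set $I$ of at most $d$ records. Laplace expansion writes $\det M_\sigma$ as a sum of boundedly many products of minors belonging to distinct records. By independence and C2, $E|\det M_\sigma|\le C$. In (a), we have $1_B\le1_{B_I}$, and $1_{B_I}$ is independent of $M_\sigma$ at each $\beta$. This proves (a).

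For (b), only $O(n^{d-1})$ choices of $\sigma$ use some record twice. For the other choices, $|\det M_\sigma|$ is at most a product of $d$ independent column norms, so these determinants are uniformly integrable. Given $\eta>0$, they satisfy $E(1_B|\det M_\sigma|)\le C_\eta E1_B+\eta$. As $\Leb(\N_n)=O(n^{-d/2})$, the right side of \eqref{main} is at most
\[
o(1)+C\{C_\eta n^{d/2}\nu(B)+\eta+n^{-1}\},
\]
where $C$ may now depend on $K$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem 2}

(a) Split the indices into halves $F$ and $F^c$. For $\eta>0$, let $B_n$ be the set on which $\beta\in\N_n$ and
\[
\Big|n^{-1}\sum_{i\notin F}\{f_{n,\beta}(D_i)-Pf_{n,\beta}\}\Big|>\eta .
\]
At a fixed $\beta$, Jensen's inequality bounds the mean of the left side by $E|(\Pn-P)f_{n,\beta}|$. Markov's inequality and dominated convergence give
\[
n^{d/2}\nu(B_n)=\int_{\|h\|<K}\Pr\{(\beta_h,D)\in B_n\}\,dh\to0 .
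\]
Apply Lemma 1(b), and repeat with the halves exchanged. With probability tending to one, $|(\Pn-P)f_{n,\beta}|\le2\eta$ at \emph{every} root in $\N_n$. Since $K$ is arbitrary, C4 gives (a).

(b) By Fubini's theorem, for $\beta$ outside a Lebesgue-null set, $g_\beta(x)$ is differentiable at $\beta$ for $P$-almost every $x$. The difference quotients are uniformly integrable by C2. Hence, for these $\beta$, the derivatives $\dot g_\beta$ are uniformly integrable and $P\dot g_\beta=\partial Pg_\beta/\partial\beta$.

Enlarge the null set of C2 by all pairs with an exceptional $\beta$, and set $\dot g=0$ on it. The set on which $(\beta,D_i)$ lies in this null set for some $i\notin F$ has $\nu$-measure zero. Lemma 1(b), applied to each half, shows that with probability tending to one no pair $(\beta,D_i)$ with $\beta$ a root in $\N_n$ lies in the null set.

Truncation and uniform integrability give $\sup_\beta E\|(\Pn-P)\dot g_\beta\|\to0$. Part (a) and C1 now give $\hat J_n\cp J$, and the convergence is uniform over the roots in $\N_n$. By C1, $g_\beta g_\beta^T\to g_{\beta_0}g_{\beta_0}^T$ in $L^1(P)$, so part (a) also gives $\hat\Sigma_n\cp\Sigma$. Thus $\hat\Omega_n\cp\Omega$. \hfill$\square$

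For the claim in Section 2.3, note that given the data, $\hat h_n+\xi$ has a density bounded by one. Hence $\Pr\{(\hat\beta_n+\xi/\sqrt n,D)\in B\}\le n^{d/2}\nu(B)$ for every measurable $B$. This replaces Lemma 1(b) in the proof above.

\subsection{Proof of Theorem 3}

Write $Z_n(h)=n^{-1/2}S_n(\beta_h)=Z^F(h)+Z^{-F}(h)$, where the two terms collect the records inside and outside $F$. By C1, uniformly in $\|h\|\le K$,
\begin{equation}
Z^F(h)=Z^F(0)+\delta Jh+o_{L^2}(1),\qquad Z^{-F}(h)=Z^{-F}(0)+(1-\delta)Jh+o_{L^2}(1). \label{lin}
\end{equation}

\emph{A local limit theorem.} Form $s=\lfloor|F|/k\rfloor$ groups in $F$, and let $G$ be the event that at least $l=\lceil\rho s/2\rceil$ of them lie in $\mathcal E$. Then $\Pr(G)\to1$. We claim that the density $p_{n,h}$ of the measure $\Pr\{G,\,Z^F(h)\in\cdot\}$ satisfies
\begin{equation}
\sup_{\|h\|\le K}\sup_y|p_{n,h}(y)-\phi_{\delta\Sigma}(y-\delta Jh)|\to0. \label{llt}
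\end{equation}

Let $\chi$ be the characteristic function of a group sum given $\mathcal E$, and let $\Delta$ be the difference of two independent such sums. Then $1-|\chi(t)|^2=E(1-\cos t^T\Delta)$. The density and second moment of $\Delta$ are bounded uniformly for $\beta$ near $\beta_0$. Choose $R_0$ with $\Pr(\|\Delta\|\le R_0)\ge3/4$. The set of $y$ with $\|y\|\le R_0$ and $\mathrm{dist}(t^Ty,2\pi\mathbb Z)<\eta\min(\|t\|,1)$ has volume at most $C\eta$. For a small fixed $\eta$ it has probability at most $1/4$, and so
\[
|\chi(t)|\le\exp\{-c\min(\|t\|^2,1)\}.
\]
Also, $\int|\chi|^2\le C$ by Plancherel's theorem.

The Fourier transform of $p_{n,h}$ is bounded in modulus by $|\chi(t/\sqrt n)|^l$. This is at most $e^{-c\|t\|^2}$ for $\|t\|\le\sqrt n$, and its integral over $\|t\|>\sqrt n$ is at most $Cn^{d/2}e^{-c(l-2)}$. Along any sequence $h_n\to h$, the transform converges pointwise to that of $N(\delta Jh,\delta\Sigma)$, by \eqref{lin} and the central limit theorem. It therefore converges in $L^1$, and Fourier inversion gives \eqref{llt}.

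\emph{Counting roots.} By the proof of Theorem 2, there are $\eta_n\to0$ and events $G'$ with $\Pr(G')\to1$ on which the following holds. At every zero of $Z_n$ in $\|h\|<K$, the derivative of $Z_n$ exists and is within $\eta_n$ of $J$.

Let $B$ be a measurable set of pairs $(h,(D_i)_{i\notin F})$, with $\|h\|<K$ and with open sections in $h$. Put
\[
Y=\liminf_{\varepsilon\to0}\frac1{v_d\varepsilon^d}\int1_B\,1\{\|Z_n(h)\|\le\varepsilon\}\,dh .
\]
A zero in the section with invertible derivative $A$ contributes at least $1/|\det A|$ to $Y$, and distinct zeros contribute through disjoint neighborhoods. So on $G\cap G'$ the number of zeros in the section is at most $\tilde Y=(1+C\eta_n)|\det J|\,Y1_G$. Fatou's lemma, \eqref{llt} and then \eqref{lin} give
\begin{align*}
E\tilde Y&\le|\det J|\int E\big[1_B\,\phi_{\delta\Sigma}\{Z^{-F}(h)+\delta Jh\}\big]dh+o(1)\\
&=|\det J|\int E\big[1_B\,\phi_{\delta\Sigma}\{Z^{-F}(0)+Jh\}\big]dh+o(1)\\
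&=\Pr\{(\tilde h_n,(D_i)_{i\notin F})\in B\}+o(1),
\end{align*}
uniformly in $B$. The conditional density of $\tilde h_n$ is bounded, so the covering argument in Step 1 of Lemma 1 applies. We obtain, uniformly over all measurable $B$,
\[
\Pr\{(\hat h_n,(D_i)_{i\notin F})\in B\}\le\Pr\{(\tilde h_n,(D_i)_{i\notin F})\in B\}+\Pr(\|\hat h_n\|\ge K)+o(1).
\]
Both laws are probability measures. Taking the supremum over $B$ and letting $K\to\infty$ therefore proves the total variation statement.

The choice $F=\{1,\ldots,n\}$ gives normality in total variation. For general $\delta$, we have $\hat h_n+J^{-1}Z^{-F}(0)\cd\sqrt\delta\,\xi$ and $\mathrm{Var}\,Z^F(0)\to\delta\Sigma$. Letting $\delta\to0$ gives the linear expansion. Finally, take $B$ to be the whole window $\|h\|<K$. Then
\[
\Pr(\tilde Y\ge2)\le E\tilde Y-\Pr(\tilde Y\ge1)\le\Pr(\|\hat h_n\|\ge K)+o(1).
\]
Two roots in a given window also lie in every larger window, so letting $K\to\infty$ proves uniqueness. \hfill$\square$

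\subsection{Proof of Theorem 4}

Order the indices uniformly at random, independently of the data, and let $F_r$ consist of the last $r$. Let $D'$ and $D''$ be independent copies of $D$. Write $D^{[r]}$ for $D$ with the records in $F_r$ taken from $D'$. Fix $\delta\in(0,1)$ and put $r_*=\lfloor\delta n\rfloor$.

\emph{Step 1: replacing a small fraction of the data.} We show that for every $\eta>0$,
\begin{equation}
\lim_{\delta\to0}\limsup_{n\to\infty}\Pr\{|T_n(\hat\beta_n;D)-T_n(\hat\beta_n;D^{[r_*]})|>\eta\}=0. \label{chain}
\end{equation}
In both terms $\hat\beta_n$ is computed from $D$. We condition on the ordering, which does not affect the bounds. Put $r_j=\min(2^j,r_*)$, $\tau=(\log n)^{-2}$ and $\alpha=(q-d)/(4q)$. Fix $K$ and an integer $j_0$.

If $|T_n(\beta;D)-T_n(\beta;D^{[r_{j_0}]})|>\tau$, then $\omega_{F_{r_{j_0}}\cup I}(\beta)>\tau$ for every $I$. By S2 and Lemma 1(a), this set is hit with probability at most $Ce^{-2^{j_0}/C}+o(1)$.

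For $j\ge j_0$ with $2^j<r_*$, let
\[
\Delta_j(\beta)=T_n(\beta;D^{[r_j]})-T_n(\beta;D^{[r_{j+1}]}).
\]
Let $\Delta_{j,I}$ be the same difference after the records in $I$ are taken from $D''$ in both samples. Each of the two samples has the law of $D$, and they differ by independent copies in at most $r_j$ places. Given their common records, each centered statistic is a sum of at most $r_j$ martingale differences. Each such difference is a conditional expectation of the change described in S1. The inequalities of Burkholder and Minkowski therefore give
\[
\|\Delta_{j,I}(\beta)\|_q\le C(r_j/n)^{1/2},\qquad\beta\in\N_n .
\]
For each $I$, the set $\{|\Delta_j|>(r_j/n)^\alpha+2\tau\}$ is contained in
\[
B_I=\{|\Delta_{j,I}|>(r_j/n)^\alpha\}\cup\{\omega_I(\beta;D^{[r_j]})>\tau\}\cup\{\omega_I(\beta;D^{[r_{j+1}]})>\tau\},
\]
which is free of $F_{r_j}\cup I$. By Lemma 1(a), Markov's inequality and S2, it is hit with probability at most
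\[
Ce^{-r_j/C}+C_K(n/r_j)^{d/2}\{(r_j/n)^{q/2-\alpha q}+o(n^{-d/2})\}
=Ce^{-r_j/C}+C_K(r_j/n)^{(q-d)/4}+o(1)r_j^{-d/2},
\]
uniformly in $j$. Sum over the $O(\log n)$ values of $j$. The thresholds sum to at most $C\delta^\alpha+o(1)$. The difference in \eqref{chain} exceeds this sum with probability at most
\[
\Pr(\|\hat h_n\|\ge K)+C\sum_{j\ge j_0}e^{-2^j/C}+C_K\delta^{(q-d)/4}+o(1).
\]
Let $n\to\infty$, then $\delta\to0$, and then $j_0,K\to\infty$. This proves \eqref{chain}.

\emph{Step 2: the limit for fixed $\delta$.} Let $F=F_{r_*}$. Theorem 3 holds for every sequence of index sets of this size, and hence uniformly over them. The sample $D^{[r_*]}$ depends on $D$ only through the records outside $F$. We may therefore replace $\hat h_n$ by $\tilde h_n$ in the pair $(T_n(\beta_{\hat h_n};D^{[r_*]}),\hat h_n)$, at a cost of $o(1)$ in total variation. After this, replacing $D^{[r_*]}$ by $D$ leaves the law unchanged. For a continuous function $w$ with compact support,
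\[
Ew\{T_n(\hat\beta_n;D^{[r_*]}),\hat h_n\}
=|\det J|\int E\big[w\{T_n(\beta_h),h\}\,\phi_{\delta\Sigma}\{Z^{-F}(0)+Jh\}\big]dh+o(1).
\]

Given $D$, the vector $Z^{-F}(0)-(1-r_*/n)Z_n(0)$ converges in law to $N\{0,\delta(1-\delta)\Sigma\}$, almost surely. This is the central limit theorem for sampling without replacement \citep{Hajek60}, whose Lindeberg condition holds because $P\|g_{\beta_0}\|^2<\infty$. Averaging over the ordering thus turns the normal density in the last display into
\[
\phi_{\delta(2-\delta)\Sigma}\{(1-\delta)Z_n(0)+Jh\}+o_p(1).
\]
By Theorem 3, $Z_n(0)=-J\hat h_n+o_p(1)$. By \eqref{fixed} and dominated convergence, the expectation tends to
\[
Ew(T+\lambda^TH_\delta,H_\delta),\qquad H_\delta=(1-\delta)H+\sqrt{\delta(2-\delta)}\,\xi,
\]
where $\xi\sim N(0,\Omega)$ is independent of $(T,H)$. Let $\delta\to0$ and use \eqref{chain} and the uniform continuity of $w$. This gives $Ew\{T_n(\hat\beta_n),\hat h_n\}\to Ew(T+\lambda^TH,H)$. \hfill$\square$

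\subsection{Proof of Theorem 5}

Define $\nu$ as in Appendix A.2, with $\Theta$ in place of $\N_n$. Let $B$ be free of some $k$ records. As before, we may assume that its sections are open. If a root lies within $\varepsilon$ of $\beta$, then $\|S_n(\beta)\|\le nL\varepsilon$. Given the other records, this event has probability at most $v_d(nL\varepsilon b_1)^d$. The integration in Step 4 of Lemma 1 now gives
\begin{equation}
\Pr\{(\beta,D)\in B\text{ for some root }\beta\}\le(nLb_1)^d\,\nu(B). \label{finite}
\end{equation}
Since $k<n$, we can apply \eqref{finite} to a null set involving any single record. By Rademacher's theorem, almost surely at every root, all $g_\beta(D_i)$ are differentiable and $\partial Pg_\beta/\partial\beta=P\dot g_\beta$.

Let $B$ be the set on which the average of $\dot g_\beta(D_i)-P\dot g_\beta$ over $i>k$ has operator norm above $t$. The unit sphere has a $1/4$-net of at most $9^d$ points, and the norm of a matrix is at most twice the maximum of its bilinear form over pairs from the net. Hoeffding's inequality gives
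\[
\nu(B)\le(2r_0)^d\cdot2\cdot81^d\exp\{-(n-k)t^2/(8L^2)\}.
\]
When $t$ is the first term of the stated bound, the right side of \eqref{finite} is at most $\alpha$. The first $k$ records contribute at most $2kL/n$. \hfill$\square$

\subsection{Proof of Corollary 1}

Assume that $|Y|\le1$, and fix $\beta$ and an index set $I$. For real $t$, let $N(t)$ count the records outside $I$ for which fewer than $m$ complete records outside $I$ have a score strictly between that record's score and $t$.

Consider two samples that differ only in $I$. The value imputed to a record outside $I$ can differ between them only if that record is counted by $N(t)$, where $t$ is the old or new score of some member of $I$. Thus $T_n(\beta)$ changes by at most
\begin{equation}
2n^{-1/2}\Big\{|I|+\sum_tN(t)\Big\}, \label{match}
\end{equation}
where the sum runs over these $2|I|$ scores.

At a fixed $\beta$ near $\beta_0$, the scores are almost surely distinct. Given the $W_i$, the response indicators are independent, with success probabilities at least $\pi_0$. On each side of $t$, the count stops at the $m$th complete record. Hence $\Pr\{N(t)>z\}\le Ce^{-z/C}$, uniformly in $t$ and $\beta$. The old and new scores in S1 are independent of the other records, so \eqref{match} gives S1 for every $q$.

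There are at most $2n+1$ positions of $t$ relative to the scores. Therefore $\Pr\{\sup_tN(t)>z\}\le Cne^{-z/C}$, and S2 holds with $\omega_I=2n^{-1/2}|I|\{1+2\sup_tN(t)\}$. The limit statement follows from Theorem 4. \hfill$\square$

\end{document}
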